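\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,microtype}
\usepackage{tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{itemsep=4pt,topsep=5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pL}{p_L}
\newcommand{\pH}{p_H}
\newcommand{\vH}{v_H}
\newcommand{\tpL}{\tilde p_L}
\newcommand{\tpH}{\tilde p_H}
\title{Audit Cost and Delegated Spending:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Ablyatifov and
Lukyanov on repeated funding of an agency that may divert its advances.
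For sufficiently patient players and sufficiently cheap audits, they
construct an equilibrium in which a lower audit cost benefits the grant
administrator but reduces expected long-run implemented spending, at
priors audited under both costs. The proof here writes the
administrator's value as the maximum of three affine functions of the
belief. Two are independent of the audit technology. The third exceeds
one of them by a product of two factors, each monotone in audit cost
and in detection. This identity, checked at two beliefs, orders the
cutoffs, verifies the administrator's policy, and compares values and
cutoffs across programs without differentiation. All three of their
theorems are proved in full under the original assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}

An administrator that audits a grant recipient obtains two things for
its money. The current project is more likely to be carried out, and a
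recipient caught diverting funds can be dropped. When audits become
cheaper, the administrator may end up dropping more recipients, and its
payoff and the volume of completed projects may move in opposite
directions.

\citet{AL2026a}, henceforth AL, establish this in a repeated game with
an agency that is either committed or strategic. Assuming enough
patience and a small enough audit cost, they construct a stationary
equilibrium, describe its long-run outcome, and compare audit
technologies. Their main result is that, in this equilibrium and at
priors audited under both costs, cheaper auditing raises the
administrator's value and lowers expected long-run implemented
spending. Since that comparison rests on the two preceding steps, this
paper proves all three theorems, starting from the model and keeping
AL's numbering.

The argument turns on one formula. At belief $p$, the administrator's
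value is
\begin{equation}
 V(p)=\max\Bigl\{0,\;V_N(p)+\Delta\,(1-p/\pH)_+\Bigr\},
 \label{eq:key}
\end{equation}
where $z_+=\max\{z,0\}$. Here $V_N$ is the payoff from funding forever
without audits, $\pH$ is the belief above which auditing stops, and
$\Delta$ is the amount saved by auditing a persistent diverter until it
is caught instead of funding it forever. The audit technology does not
enter $V_N$. A lower cost raises both $\Delta$ and $\pH$, and better
detection raises $\Delta$ alone. The comparisons of values and cutoffs
can therefore be read from \eqref{eq:key}, at all priors at once.

This removes most of the calculation in AL's proof. They order the
cutoffs by a separate polynomial identity and verify each player's
value equation region by region. They then differentiate the audited
value in both parameters, sign the cost derivative in two cases,
differentiate the lower cutoff implicitly, and follow a prior across
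the moving cutoffs. None of these steps is needed below. The
administrator's value equation holds because $V$ is the upper envelope
of three lines, one for each choice. The agency's value is that of
always diverting, which has a single expression at every belief. The
proof also identifies exactly the priors at which a better program
strictly benefits the administrator.

The model, the strategies, and the three theorems are due to AL. So is
an equivalent form of the identity behind \eqref{eq:key}, which appears
in the proof of their Proposition~1. They use it to compare audited
with unaudited funding under a given program. The contribution here is
to factor it so that it also compares programs, and to organize the
equilibrium verification around it. Evaluating the agency's payoff by
letting it divert is their device for the audited region, which I apply
at all beliefs. The proof of Theorem~\ref{thm:longrun} is essentially
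theirs. A later version of their paper \citep{AL2026b} obtains the
delivery comparisons by counting committed and surviving strategic
agencies, and I use the same count.\footnote{That version defers the
equilibrium verification and the derivation of the payoff comparison to
an appendix that I have not been able to consult. The steps listed in
the preceding paragraph are those of \citet{AL2026a}.}

The remaining ingredients are standard. Optimality is checked by the
verification argument of discounted dynamic programming
\citep{Blackwell1965}, and upper envelopes of affine functions of a
belief are familiar from partially observed control \citep{SS1973}.
Mixing that carries a reputation exactly to the opponent's point of
indifference goes back to \citet{KW1982} and \citet{MR1982}. On the
economic side, \citet{AK2024} study costly inspection without
commitment, and \citet{AK2025} give a different reason why cheaper
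oversight can weaken incentives.

Section~\ref{sec:model} recalls the game.
Section~\ref{sec:equilibrium} states the equilibrium and proves
\eqref{eq:key}. Sections~\ref{sec:longrun} and~\ref{sec:policy} state
the long-run and comparative results, and
Section~\ref{sec:discussion} concludes. The appendix proves the three
theorems.

\section{The model}\label{sec:model}

\subsection{Players, payoffs, and timing}

An administrator and an agency interact at dates $t=0,1,\ldots$, with
common discount factor $\beta\in(0,1)$. The agency has a permanent,
privately known type. With probability $p_0\in(0,1)$ it is the
committed type $H$, which implements whenever it is funded. Otherwise
it is the strategic type $O$. Each period has three stages.
\begin{enumerate}
\item The administrator withholds funds ($0$), funds without
verification ($N$), or funds under the audit program ($A$). Its
realized choice is public.
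\item A funded agency either implements the project or diverts the
advance $R>0$.
\item Under $A$, an inspection takes place with probability
$\tau\in(0,1]$, independently of type, action, and past play, and makes
the action public.
\end{enumerate}

The administrator pays $k$ for funding and a further expected cost $c$
for $A$. It receives $b$ if the project is implemented. Type $O$
receives $R$ if it diverts and nothing otherwise. Inspections are the
administrator's only source of information, so it does not observe the
benefit from an uninspected project. It cannot commit to future
choices.

Put $\delta=1-\beta$. AL's parameter restrictions, maintained
throughout, are
\begin{equation}
 b>k>0,\qquad \beta\tau>\delta,\qquad
 0<c<\min\{b-k,\;\beta\tau k/\delta\}.
 \label{eq:domain}
\end{equation}

\subsection{Beliefs and the solution concept}

Let $p$ denote the public probability of $H$ at the start of a period.
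It changes only after an inspection. Suppose type $O$ is expected to
implement under $A$ with probability $m(p)$, and let
$q(p)=p+(1-p)m(p)$. A finding of implementation, called a clean
finding, moves the belief to $p^*=p/q(p)$ if $p>0$ and to $p^*=0$ if
$p=0$. A finding of diversion moves it to zero, whether or not that
finding was expected.

In a stationary perfect Bayesian equilibrium, the administrator's
choice depends on $p$, the action of type $O$ depends on $p$ and that
choice, and beliefs follow these rules. Randomizations use new
independent draws. Each strategy must be optimal after every history,
on or off the path, among all history-dependent strategies. The
agency's deviations do not change the updating rule.

\section{Equilibrium funding and auditing}\label{sec:equilibrium}

\subsection{Cutoffs, strategies, and values}

Define
\begin{equation}
 \kappa=\delta+\beta\tau,\quad
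 \theta=\frac{\delta}{\beta\tau},\quad
 \vH=\frac{b-k-c}{\delta},\quad
 \pH=1-\frac cb,\quad
 \pL=\frac{\pH(k+c)}{b+\beta\tau\vH}.
 \label{eq:constants}
\end{equation}
By \eqref{eq:domain}, $\vH>0$ and both $\theta$ and $\pH$ lie in
$(0,1)$. Proposition~\ref{prop:envelope} below shows that $0<\pL<\pH$.
The interval $(\pL,\pH)$ is the \emph{audited region}. The
administrator plays
\begin{equation}
 \sigma(p)=
 \begin{cases}
 0,&p\leq\pL,\\
 A,&\pL<p<\pH,\\
 N\text{ with probability }\theta,\text{ otherwise }A,&p=\pH,\\
 N,&p>\pH.
 \end{cases}
 \label{eq:policy}
\end{equation}
Type $O$ diverts after $N$. After $A$ it implements with probability
\begin{equation}
 m(p)=\frac{p(1-\pH)}{(1-p)\pH}\quad\text{if }p<\pH,
 \qquad m(p)=1\quad\text{if }p\geq\pH.
 \label{eq:response}
\end{equation}
With this response,
\begin{equation}
 q(p)=\min\{p/\pH,1\},\qquad p^*=\max\{p,\pH\}\quad\text{for }p>0.
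 \label{eq:jump}
\end{equation}

The candidate values are built from the two affine functions
\begin{equation}
 V_N(p)=\frac{pb-k}{\delta},\qquad
 V_A(p)=\frac{(p/\pH)(b+\beta\tau\vH)-k-c}{\kappa}.
 \label{eq:lines}
\end{equation}
For the administrator and type $O$, respectively, they are
\begin{equation}
 (V(p),W(p))=
 \begin{cases}
 (0,\,0),&p\leq\pL,\\
 (V_A(p),\,R/\kappa),&\pL<p<\pH,\\
 (\vH,\,R/(\beta\tau)),&p=\pH,\\
 (V_N(p),\,R/\delta),&p>\pH.
 \end{cases}
 \label{eq:values}
\end{equation}

\begin{theorem}\label{thm:eq}
Assume \eqref{eq:domain}. With the beliefs of Section~\ref{sec:model},
the strategies \eqref{eq:policy}--\eqref{eq:response} are a stationary
perfect Bayesian equilibrium, and its values are \eqref{eq:values}. At
each belief in $(\pL,\pH)$, the administrator funds under the program
and type $O$ implements with positive probability.
\end{theorem}

Appendix~\ref{app:eq} gives the proof. It uses the following
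observation, which concerns only the formulas above.

\subsection{The administrator's value as an envelope}

Funding a persistent diverter forever costs $k/\delta$. Funding it
under the program until it is caught costs $(k+c)/\kappa$, since
$\kappa=1-\beta(1-\tau)$. The saving is
\begin{equation}
 \Delta=\frac{k}{\delta}-\frac{k+c}{\delta+\beta\tau},
 \label{eq:Delta}
\end{equation}
and the restriction $c<\beta\tau k/\delta$ says precisely that
$\Delta>0$.

\begin{proposition}\label{prop:envelope}
Assume \eqref{eq:domain}. Then $0<\pL<k/b<\pH$ and, for all
$p\in[0,1]$,
\begin{equation}
 V_A(p)=V_N(p)+\Delta\,(1-p/\pH).
 \label{eq:identity}
\end{equation}
Moreover, $V=\max\{0,V_A,V_N\}$, which is \eqref{eq:key}, and $V(p)>0$
if and only if $p>\pL$.
\end{proposition}

\begin{proof}
Both sides of \eqref{eq:identity} are affine in $p$. They agree at $0$
by the definition of $\Delta$. At $\pH$ both equal $\vH$, because
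$\pH b=b-c$ and $\kappa V_A(\pH)=\delta\vH+\beta\tau\vH$. This proves
the identity.

Thus the increasing lines $V_A$ and $V_N$ cross at $(\pH,\vH)$, with
$V_A$ higher on the left and $V_N$ higher on the right. Both are
negative at $0$ and positive at $\pH$. Their zeros, $\pL$ and $k/b$,
therefore satisfy $0<\pL<k/b<\pH$. Hence $\max\{0,V_A,V_N\}$ equals $0$
up to $\pL$, equals $V_A$ from $\pL$ to $\pH$, and equals $V_N$
thereafter, as in \eqref{eq:values}.
\end{proof}

Figure~\ref{fig:envelope} shows the three lines.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=10cm,y=1.35cm,font=\small]
\draw (0,0)--(1.03,0) node[right] {$p$};
\draw (0,-2.15)--(0,1.45);
\draw (0,-2)--(1,1.3333);
\draw[dashed] (0,-0.75)--(1,1.1127);
\draw[line width=1.7pt] (0,0)--(0.4026,0)--(0.85,0.8333)--(1,1.3333);
\draw[dotted] (0.85,0)--(0.85,0.8333)--(0,0.8333);
\fill (0.85,0.8333) circle (2.2pt);
\draw[<->] (-0.025,-2)--(-0.025,-0.75);
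\node[left] at (-0.025,-1.375) {$\Delta$};
\node[left] at (0,0) {$0$};
\node[left] at (0,0.8333) {$\vH$};
\node[below] at (0.41,-0.02) {$\pL$};
\node[below] at (0.62,-0.02) {$k/b$};
\node[below] at (0.85,-0.02) {$\pH$};
\node at (0.16,-0.7) {$V_A$};
\node at (0.29,-1.35) {$V_N$};
\node at (0.56,0.52) {$V$};
\end{tikzpicture}
\caption{The administrator's value (bold). The line $V_N$ does not
depend on the program. Better detection lifts the intercept of $V_A$.
A lower cost lifts the intercept and also moves the crossing point to
the right along $V_N$.}
\label{fig:envelope}
\end{figure}

\section{Learning and long-run spending}\label{sec:longrun}

Take a prior $x\in(\pL,\pH)$, and let $\PP_x$ and $\E_x$ refer to
equilibrium play from $x$. Set
$T=\inf\{t\geq1:p_t\in\{0,\pH\}\}$. Funding $r_t$ equals $R$ if an
advance is made at date $t$, and implemented spending $g_t$ equals $R$
if a project is implemented at that date. Each is zero otherwise. Let
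$\overline g=\lim_n n^{-1}\sum_{t<n}g_t$ whenever this limit exists.

\begin{theorem}\label{thm:longrun}
Assume \eqref{eq:domain}, and let the equilibrium of
Theorem~\ref{thm:eq} start at $x\in(\pL,\pH)$.
\begin{enumerate}[label=(\roman*)]
\item The time $T$ is geometric with parameter $\tau$, so it is almost
surely finite and has mean $1/\tau$. From $T$ onward the belief has a
constant value $p_\infty$, which is $\pH$ with probability $x/\pH$ and
zero otherwise. The probability of $p_\infty=\pH$ is one given $H$ and
$m(x)$ given $O$.
\item For $t\geq T$, $r_t=R\ind_{\{p_\infty=\pH\}}$. The average
$\overline g$ exists almost surely. It takes the values $R$,
$(1-\theta)R$, and $0$ with probabilities $x$, $x/\pH-x$, and
$1-x/\pH$, respectively.
\item Almost surely on $\{p_\infty=\pH\}$, there are infinitely many
inspections, all of them clean, and the belief never leaves $\pH$ after
reaching it. On this event type $O$ diverts with limiting frequency
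$\theta$, and its spending $g_t$ has no limit.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:longrun} gives the proof. The first inspection sorts
agencies into three groups: committed agencies, strategic agencies that
pass, and strategic agencies that fail. These groups account for the
three values in part (ii).

\section{Audit cost and detection}\label{sec:policy}

For $x\in(\pL,\pH)$, AL compare the probability of continued funding
$S=\PP_x(p_\infty=\pH)$, expected long-run funding $F=RS$, expected
long-run implemented spending $G=\E_x\overline g$, and residual
uncertainty $U=\E_x[p_\infty(1-p_\infty)]$. By
Theorem~\ref{thm:longrun},
\begin{equation}
 S=\frac{x}{\pH},\qquad F=RS,\qquad
 G=R\{x+(1-\theta)(S-x)\},\qquad U=x(1-\pH).
 \label{eq:objects}
\end{equation}

Hold $b,k,R,\beta$ fixed and replace the program $(c,\tau)$ by a
different program $(\tilde c,\tilde\tau)$ with $\tilde c\leq c$ and
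$\tilde\tau\geq\tau$. A tilde marks quantities under the new program.

\begin{theorem}\label{thm:policy}
Suppose both programs satisfy \eqref{eq:domain}, and compare the
equilibria of Theorem~\ref{thm:eq}.
\begin{enumerate}[label=(\roman*)]
\item The cutoffs satisfy $\tpL<\pL<\pH\leq\tpH$, so the common audited
region is $(\pL,\pH)$. At every prior, $\tilde V\geq V$. The inequality
is strict exactly on $(\tpL,\tpH)$, and in particular on the common
audited region.
\item If $\tilde c<c$ and $\tilde\tau=\tau$, then $\tpH>\pH$. On the
common audited region, $S$, $F$, $G$, and $U$ all fall strictly.
\item If $\tilde c=c$ and $\tilde\tau>\tau$, then $\tpH=\pH$. On the
common audited region, $G$ rises strictly, while $S$, $F$, and $U$ do
not change.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:policy} reads these statements from \eqref{eq:key}
and \eqref{eq:objects}. The same formulas explain why value and
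spending diverge. In the audited region they become
\[
 V(x)=V_N(x)+\Delta\,(1-S),\qquad G=R\{\theta x+(1-\theta)S\}.
\]
The administrator's gain over unaudited funding is proportional to the
probability of exclusion, whereas implemented spending increases with
the probability of retention. A lower cost reduces $S$, raises
$\Delta$, and leaves $\theta$ and $V_N$ as they were.

\section{Discussion and conclusion}\label{sec:discussion}

The proof gives each of the main restrictions in \eqref{eq:domain} a
single role. The bound $c<b-k$ places the crossing of $V_A$ and $V_N$
above zero. The bound $c<\beta\tau k/\delta$ makes $V_A$ the higher
line to the left of the crossing. The condition $\beta\tau>\delta$
makes future advances worth more to the agency, after allowing for
detection, than one diversion.

Like AL's results, the comparisons concern one equilibrium and a fixed
menu of instruments. Nothing is claimed about other equilibria or about
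their extensions. Formula \eqref{eq:key} does show why
Theorem~\ref{thm:policy} cannot cover a rise in detection that must be
paid for. If $c=\gamma\tau$, then
$\Delta=\tau(\beta k-\delta\gamma)/(\delta\kappa)$ increases with
$\tau$ while $\pH$ decreases. The two factors then move in opposite
directions, in line with AL's finding that the effect on the
administrator can have either sign.

\appendix

\section{Verification of the equilibrium}\label{app:eq}

This section proves Theorem~\ref{thm:eq}. The first two steps take $V$
and $W$ as continuation values. They show that the prescribed current
actions are optimal and return $V$ and $W$.

\subsection{The administrator}

Let $Q_u$ be the return from choice $u$ at belief $p$. Choices $0$ and
$N$ leave the belief unchanged. By \eqref{eq:jump}, so does $A$ when
$p>\pH$. When $p\leq\pH$, choice $A$ brings implementation with
probability $p/\pH$, and an inspection leads to $V(\pH)=\vH$ after
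implementation and to $V(0)=0$ after diversion. In that case
\[
 Q_A=\frac{p}{\pH}(b+\beta\tau\vH)-k-c+\beta(1-\tau)V(p)
    =\kappa V_A(p)+(1-\kappa)V(p).
\]
Suppressing the argument $p$, it follows that
\[
 Q_0-V=\delta(0-V),\qquad
 Q_N-V=\delta(V_N-V),\qquad
 Q_A-V=
 \begin{cases}
 \kappa(V_A-V),&p\leq\pH,\\
 \delta(\vH-V),&p>\pH.
 \end{cases}
\]
By Proposition~\ref{prop:envelope}, $V=\max\{0,V_A,V_N\}$, and $V>\vH$
above $\pH$. So no difference is positive. The policy $\sigma$ uses a
choice only where that choice's line attains the maximum, and uses $A$
only at $p\leq\pH$. The difference is therefore zero for every choice
it uses.

\subsection{The agency}

Let $\varphi(p)$ be the probability that $\sigma$ funds and $\alpha(p)$
the probability that it chooses $A$. Since
$\delta+\beta\tau(1-\theta)=\beta\tau$, the entries for $W$ in
\eqref{eq:values} are all given by
$W=R\varphi/(\delta+\beta\tau\alpha)$, that is,
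\[
 W(p)=R\varphi(p)+\beta\{1-\tau\alpha(p)\}W(p).
\]
As $W(0)=0$, this says that diverting any current advance returns
$W(p)$.

After $N$, diversion is optimal because the action does not affect the
belief. After $A$, the gain from implementing instead of diverting is
$\beta\tau W(p^*)-R$. This gain is negative at $p=0$, where $m=0$. By
\eqref{eq:jump} it is zero on $(0,\pH]$, and it equals
$R(1/\theta-1)>0$ above $\pH$, where $m=1$. The response is thus
optimal after every choice. Because $\sigma$ uses $A$ only where the
gain is zero, the response returns the same as diversion, namely
$W(p)$.

\subsection{Arbitrary deviations}

Fix a player, with period payoff $u_t$ and candidate value
$Z\in\{V,W\}$, and let the opponent follow its strategy. The preceding
steps show that, whatever the player does at date $t$,
\[
 \E[u_t+\beta Z(p_{t+1})\mid\text{the player's history before }t]
 \leq Z(p_t),
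\]
with equality under the prescribed strategy. Discount these
inequalities, take expectations, and add. The sum telescopes, and $Z$
is bounded. Hence, from the start of any period, no strategy earns more
than $Z$ and the prescribed one earns exactly $Z$. The agency's
response after any realized choice was shown to be optimal against this
continuation value, so it is sequentially rational as well. Finally,
$\sigma=A$ and $m>0$ on $(\pL,\pH)$. \qed

\section{The long-run outcome}\label{app:longrun}

This section proves Theorem~\ref{thm:longrun}. As long as no inspection
has occurred, the belief is $x$ and the choice is $A$. By
\eqref{eq:jump}, the first inspection moves the belief to $\pH$ or $0$.
The inspection draws are independent of type and action. So $T$ is
geometric with parameter $\tau$, and the first finding is clean with
probability one for $H$ and $m(x)$ for $O$. The events ``$H$'', ``$O$
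passes'', and ``$O$ fails'' accordingly have probabilities $x$,
$(1-x)m(x)=x/\pH-x$, and $1-x/\pH$.

At belief $0$ there is no further funding. At $\pH$ funding is certain
and both types implement under $A$, so every finding is clean and the
belief remains $\pH$. The choices and inspection draws from then on are
independent and identically distributed across periods. By the strong
law of large numbers, $N$ has limiting frequency $\theta\in(0,1)$ and
inspections have limiting frequency $(1-\theta)\tau>0$. Type $H$ always
implements, and a surviving type $O$ implements exactly under $A$. Thus
$\overline g$ equals $R$, $(1-\theta)R$, and $0$ on the three events.
On the second, $g_t$ takes each of the values $0$ and $R$ infinitely
often. \qed

\section{Comparison of programs}\label{app:policy}

This section proves Theorem~\ref{thm:policy}. Write \eqref{eq:key} as
$V=\max\{0,V_N+D\}$, where $D(p)=\Delta\,(1-p/\pH)_+$ and $V_N$ is the
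same under both programs. By \eqref{eq:Delta} and \eqref{eq:constants},
$\tilde\Delta>\Delta>0$ and $\tpH\geq\pH$. Hence $\tilde D>D$ on
$[0,\tpH)$, and both vanish on $[\tpH,1]$. It follows that
$\tilde V\geq V$, with strict inequality exactly where $\tilde D>D$ and
$\tilde V>0$, that is, on $(\tpL,\tpH)$. At the belief $\pL$ we have
$V_N+\tilde D>V_N+D=0$, so $\tilde V(\pL)>0$ and $\tpL<\pL$. This
proves (i).

The other parts follow from \eqref{eq:objects}, in which $\theta<1$ and
$S>x$. Lowering $c$ alone raises $\pH$ and fixes $\theta$, so $S$, $F$,
$G$, and $U$ fall. Raising $\tau$ alone fixes $\pH$ and lowers
$\theta$, so $G$ rises and the other three are unchanged. \qed

\end{document}
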